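# The Exact Uniform Log-log Slope for Noisy Optimization of Lipschitz Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast *all* the points evaluated by a noisy optimizer can approach the optimal fitness. The objective is Lipschitz and uniformly convex of order $p\ge2$ on the unit ball of $\mathbb R^d$, it need not be smooth, and the noise is additive and Gaussian. For every $d$ and $p$, we determine the best worst-case log-log slope of the fitness gap of the $n$-th evaluated point. It is given by a root of an explicit polynomial. For strongly convex functions ($p=2$), it equals $-1/2$, $-9/20$ and $-(\sqrt{177}-3)/24$ in dimensions 1, 2 and 3. It deteriorates with every added dimension and tends to $-5/12$ at speed $2^{-d}$. Thus the slope $-1/2$, which is attainable for the average regret, is not attainable uniformly when $d\ge2$. The lower bound says that every algorithm has a fixed function on which it almost surely does no better. The matching algorithm knows $p$ and the modulus of convexity, and succeeds with any prescribed probability below one. It also has uniform slope $-1/(2p)$ in distance, and slope $-1/2$ for the fitness of its recommendations. We count evaluations, not computation time.

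## 1 Introduction

We begin with the model and the notion of a uniform rate. We then review earlier work, state the optimal slope and explain its origin. Throughout, $B$ is the closed Euclidean unit ball of $\mathbb R^d$, $k=d-1$ and $t_+=\max(t,0)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on the fixed parameters, including $d$.

**Noisy optimization.** An algorithm chooses points $x_1,x_2,\dots\in B$, using its past observations and internal randomness. At time $n$ it observes $f(x_n)$ plus an independent standard Gaussian variable. Each resampling of a point counts as an evaluation. We write $P_f$ for the law of a run, $x^*$ for the minimizer, and $\Delta(x)=f(x)-f(x^*)$ for the *gap* of $x$.

**Objective functions.** Fix $p\ge2$ and $0<c\le 2^{-p}/(2p)$. Let $\mathcal F$ be the class of 1-Lipschitz functions on $B$ such that
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-c\|x-y\|^p\qquad(x,y\in B).\tag{1}$$
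This is uniform convexity of order $p$. The class contains $\|x\|^p/(2p)$, and all its members satisfy
$$\Delta(x)\ge2c\|x-x^*\|^p.\tag{2}$$

**Uniform and non-uniform rates.** Astete-Morales, Liu and Teytaud [1] call a rate *uniform* when every evaluated point obeys it, rather than a subsequence of recommendations. This is the relevant notion when each evaluation is a real trial. They measure the distance to the optimum of $\|x-x^*\|^p$, which on that function is equivalent to measuring the gap. On a larger class the two differ, and the gap is what a trial costs. We therefore define the *uniform slope* of a run as
$$\limsup_{n\to\infty}\frac{\log\Delta(x_n)}{\log n}.$$

**State of the art.** In [1], log-log convergence is proved for evolution strategies with resampling, assuming convergence in the noise-free case. A slope of $-1/(2p)$ in distance, that is $-1/2$ in fitness, is conjectured there for polynomial resampling. An estimation of distribution algorithm reaches this value [2], and limits for local algorithms are proved in [3, 4]. These results concern sphere-like functions.

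On Lipschitz convex functions, the *average* gap can have slope $-1/2$ [5]. This cannot be improved in general, even under strong convexity [6]. Such guarantees allow occasional bad points. The requirement that every point be good was also formulated for bandits, as the uniform last-iterate guarantee [7]. There the slope $-1/2$ is shown to be attainable for finitely many arms and for linear objectives. Safe optimization [8, 9] imposes a related constraint, with a fixed threshold. We know of no earlier determination of the optimal uniform slope on $\mathcal F$ for $d\ge 2$.

**The optimal slope.** Define polynomials in $\kappa$ by
$$t_0=1,\qquad t_1=\tfrac12,\qquad 2t_{j+1}=(2-\kappa)t_j+(\kappa-1)t_{j-1}.\tag{3}$$
Let $\kappa_d$ be the solution of
$$(2p-3+\kappa)(t_1+\dots+t_{d-1})=2(p-\kappa).\tag{4}$$
For $d\le2$ the equation is linear. For $d\ge3$ we take its unique solution in $(1,2)$. We prove that the optimal uniform slope on $\mathcal F$ is $-a_d$, where
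$$\boxed{a_d=\frac13+\frac{\kappa_d}{6p}.}$$

Table 1: The optimal exponent for Lipschitz strongly convex functions ($p=2$).

| $d$ | 1 | 2 | 3 | 4 | 5 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $a_d$ | $1/2$ | $9/20$ | $(\sqrt{177}-3)/24\approx0.429$ | $\approx0.422$ | $\approx0.419$ | $5/12$ |

Here is an informal explanation. After $n$ evaluations, the optimum can be located within distance $R=n^{-1/(2p)}$. Suppose that gaps must stay below $\tau=n^{-a}$. A steep wall may start anywhere in unexplored territory, so one must advance by steps of length $\tau$, with $\tau^{-2}$ resamplings each. The total distance available is $n\tau^3=R^\kappa$, where $\kappa=2p(3a-1)$.

Now consider a nearly flat valley bounded by a curved wall. Its border consists of many thin caps, and any of them may contain the optimum. Early in the run there are too many candidate caps to visit. Late in the run the available distance is too small to cross even one. The hardest valley has a different curvature in each direction, and Eq. 3 describes these curvatures.

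**Algorithms considered in this paper.** The lower bound covers all algorithms. The upper bound follows the principle of [1]: resample enough for every decision to be reliable. Its main new ingredient is a rule deciding when each region is explored. Several tools are borrowed:

- the determinant-doubling argument of barycentric spanners [10];
- self-concordant barriers [11, 12];
- coverings of a convex body by ellipsoids, in the spirit of [13];
- joint counting of positions and normals, which goes back to Dudley [14].

**Overview of the paper.** Section 2 constructs an algorithm with uniform slope at most $-a_d$. Section 3 proves that no algorithm does better on all of $\mathcal F$, and derives the dependence on the dimension.

## 2 Theoretical analysis: resampling can reach the slope $-a_d$

Section 2.1 solves the max-min problem behind both bounds. Section 2.2 shows how to search a convex set without evaluating bad points. Section 2.3 organizes the domain into a tree of cells, and Section 2.4 schedules their exploration.

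### 2.1 Preliminary: the exponent

For $\kappa\ge1$ and $y\in[0,\infty)^k$, put
$$G_y(\xi)=\kappa(1-\xi)+\sum_{i=1}^k\min\big(y_i,(\xi-y_i)_+\big),\qquad D(\kappa)=\sup_y\min_{0\le\xi\le1}G_y(\xi).$$

**Lemma 1.** *If $d\le2$ or $\kappa\le2$, then $D(\kappa)=t_1+\dots+t_k$, and the supremum is attained at $y=(t_1,\dots,t_k)\in(0,\frac12]^k$. The function*
$$Q(\kappa)=(2p-3+\kappa)D(\kappa)-2(p-\kappa)$$
*is strictly increasing and has a zero $\kappa_d\in(1,p]$. If $d\ge3$, then $\kappa_d<2$.*

**Proof.** For $d=1$ we have $D=0$. For $d=2$ we have $G_y(1)\le\frac12$ for all $y$, and $G_{1/2}\ge\frac12$ on $[0,1]$. Assume now that $k\ge2$ and $\kappa\le2$. With $y_0=1$, define the affine functions
$$L_{-1}(y)=\sum_{i=1}^ky_i,\qquad L_j(y)=\kappa(1-y_j)+y_j-y_{j+1}+\sum_{i=j+2}^ky_i\quad(0\le j<k).$$

*Lower bound on $D$.* By Eq. 3, $2t_{j+1}$ is a convex combination of $t_j$ and $t_{j-1}$. By induction, the $t_j$ are positive and nonincreasing, and $t_j\le2t_{j+1}\le t_{j-1}$. Hence $G_t(t_j)=L_j(t)$ for $0\le j<k$. Moreover $L_0(t)=L_{-1}(t)$, and for $1\le j<k$,
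$$L_j(t)-L_{j-1}(t)=(\kappa-1)t_{j-1}+(2-\kappa)t_j-2t_{j+1}=0.$$
Eq. 3 also gives $G_t(t_k)-L_{k-1}(t)=2t_{k+1}-t_k\ge0$. The function $G_t$ is concave on each $[t_{j+1},t_j]$ and decreasing on $[0,t_k]$. Its minimum on $[0,1]$ is therefore $t_1+\dots+t_k$.

*Upper bound on $D$.* Truncating the $y_i$ at 1 and sorting them in decreasing order does not change $G_y$ on $[0,1]$. Then $G_y(1)\le L_{-1}(y)$ and $G_y(y_j)\le L_j(y)$. It suffices to find a convex combination of the $L_j$ that is constant in $y$, because its value at $t$ is $t_1+\dots+t_k$.

Define backwards
$$s_k=0,\qquad s_{i-1}=\frac{1-(\kappa-1)s_i}{1+(\kappa-1)s_i}\in[0,1].$$
Put $\pi_{-1}=1$ and $\pi_i=s_i\Pi_i$ for $0\le i\le k$, where $\Pi_i=\sum_{j<i}\pi_j$. The coefficient of $y_i$ in $\sum_{j<k}\pi_jL_j$ is
$$\Pi_{i-1}-\pi_{i-1}-(\kappa-1)\pi_i=\Pi_{i-1}\big[1-s_{i-1}-(\kappa-1)s_i(1+s_{i-1})\big]=0.$$
Normalizing the $\pi_j$ gives the combination.

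*The zero of $Q$.* By definition, $D$ is nonnegative and nondecreasing, so $Q$ is strictly increasing. We find $\kappa_1=p$ and $\kappa_2=(2p+3)/5$. For $d\ge3$, we have $D(1)=1-2^{-k}$ and $D(2)\ge1$, so $Q(1)<0<Q(2)$. □

To a level $H>0$, widths $w_1,\dots,w_k>0$ and a radius $R>0$, we associate the *weight*
$$\mu_R=\prod_{i=1}^k\Big(\min\Big(\frac{w_i}R,1\Big)+\frac H{w_i}\Big).\tag{5}$$
It is nonincreasing in $R$. Informally, a ball of radius $R$ meets at most about $1/\mu_R$ caps of height $H$ and widths $w_i$.

**Lemma 2.** *Let $0<H<1$ and $\gamma=(\kappa+2p)/3$.*

*(a) Let $\kappa=\kappa_d$. If $w_i\gtrsim H$ for all $i$, then $\mu_RR^\kappa\gtrsim H$ for some $R\le H^{1/\gamma}$.*

*(b) Let $\kappa>\kappa_d$, with $\kappa\le2$ if $d\ge3$. There are $\theta>0$ and $y_i\in(0,\frac12)$, independent of $H$, such that the widths $w_i=H^{1-y_i}$ give $\mu_RR^\kappa\lesssim H^{1+\theta}$ for all $R\le H^{1/\gamma}$.*

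**Proof.** In (a), replacing $w_i$ by $\max(w_i,H)$ changes $\mu_R$ by a bounded factor. So in both cases we can write $w_i=H^{1-y_i}$ with $y_i\ge0$. For $R=H^{1-\xi}$ we get $\mu_RR^\kappa\asymp H^{G_y(\xi)}$.

The condition on $R$ reads $\xi\le X$, where $X=1-1/\gamma\in(0,1)$. Negative $\xi$ satisfy $G_y(\xi)\ge G_y(0)$. Since $G_y(\xi)=\kappa(1-X)+XG_{y/X}(\xi/X)$, we have
$$\max_y\min_{\xi\le X}G_y(\xi)=\frac\kappa\gamma+XD(\kappa)=1+\frac{Q(\kappa)}{3\gamma}.$$
The maximum is attained at $y=Xt$. Both claims follow from Lemma 1. □

### 2.2 Searching without evaluating bad points

Fix $\delta\in(0,1)$. To *measure* a point with accuracy $\eta$, we average $\lceil2\eta^{-2}\log(4i^2/\delta)\rceil$ evaluations of it, where $i$ is the index of this measurement in the run. Conditionally on the past, the error exceeds $\eta$ with probability at most $\delta/(2i^2)$. So all measurements are accurate with probability at least $1-\delta$.

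We work on this event for the rest of Section 2. Outside it, an instruction may be impossible, and the algorithm then evaluates the origin forever.

An *anchor with tolerance* $\tau\le1$ is a known point $\hat x\in B$ with $\Delta(\hat x)\le\tau$.

**Lemma 3 (probe).** *Suppose that we have such an anchor, and a point $y\in B$ with a known bound $\Delta(y)\le H$, where $H\ge\tau$. There is a procedure that evaluates only points of $[\hat x,y]$ with gap at most $10\tau$, and has one of two outcomes:*

- *it returns $+\infty$, and then $\Delta(y)>4\tau$;*
- *it returns a measurement of $y$ with any requested accuracy, and then $\Delta(y)\le10\tau$.*

*Apart from this last measurement, it uses $O(\frac H\tau\log\frac2\tau)$ measurements of accuracy $\tau$.*

**Proof.** Measure successively $z_0=\hat x$ and $z_{i+1}=z_i+\frac\tau H(y-z_i)$. If the value at $z_i$ exceeds the value at $z_0$ by more than $6\tau$, return $+\infty$. In that case $f(z_i)>f(\hat x)+4\tau$, and by convexity the same holds at $y$.

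Otherwise $\Delta(z_i)\le9\tau$, and convexity gives $\Delta(z_{i+1})\le10\tau$. Once such a $z_i$ is within distance $\tau$ of $y$, we have $\Delta(y)\le10\tau$, and we measure $y$. The count follows from $\|z_i-y\|\le2(1-\tau/H)^i$. □

**Lemma 4 (search).** *Let $\hat x$ be an anchor with tolerance $\tau$, and let $0<\varepsilon\le\tau\le H$. Let $S\subset B$ be a known nonempty compact convex set on which $\Delta\le H$, and put $K=\operatorname{conv}(S\cup\{\hat x\})$. Using $O(\log^2\frac2\varepsilon)$ probes in $K$, of accuracy $\varepsilon/16$, one can compute $z\in K$ such that*
$$x^*\in S\quad\Longrightarrow\quad\Delta(z)+\operatorname{dist}(z,S)\le\varepsilon.$$

**Proof.** For $0<\omega\le1$, let $F=\Delta+\omega\operatorname{dist}(\cdot,S)$. This function is convex, nonnegative and 2-Lipschitz. Finite probes give its values up to a common additive constant.

*A halving step.* The step takes $x\in K$ and $e\in[\varepsilon,2\tau]$. We show that if $x^*\in S$ and $F(x)\le e$, it returns a point with $F\le e/2$.

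Work in the affine hull of $K$. Take a simplex of maximal volume in $K$ with vertex $x$, and shrink it towards $x$ by the factor $e/4$. Let $V$ be the matrix of its edge vectors $v_i$ from $x$. Probe all points $x+V\alpha\in K$ such that $\alpha$ has coordinates in $\frac1{8d}\mathbb Z$ and $\|\alpha\|_\infty\le6$.

Suppose that one of these points has a coordinate with $|\alpha_i|\ge2$, and a finite observed $F$-value at most $3e/4$ above that of $x$. Then replace $v_i$ by $V\alpha$ and repeat the probing. Otherwise, return a point with the smallest observed $F$-value.

Each replacement at least doubles the volume of the simplex. So there are at most $d\log_2(4/e)$ replacements, whether or not $x^*\in S$.

Assume now that $x^*\in S$ and $F(x)\le e$. Then $F(x^*)=0$, and all points with $F\le2e$ have finite probes. The inequalities $F(x+v_i)\le F(x)+e$ hold initially and are preserved by replacements. Write $x^*=x+V\alpha^*$, and let $\Sigma=\{\alpha\ge0:\sum\alpha_i\le1\}$. Every translate of $\Sigma/8$ contains a grid point.

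If $\|\alpha^*\|_\infty>6$, take a grid point in $3\alpha^*/\|\alpha^*\|_\infty+\Sigma/2$. Its sup norm lies in $[\frac52,\frac72]$. By convexity, it represents a point of $K$ with $F\le F(x)+e/2$. So a replacement takes place.

At termination we therefore have $\|\alpha^*\|_\infty\le6$. A grid point of $\frac78\alpha^*+\Sigma/8$ has been probed, and it has $F\le e/4$. The returned point thus has $F\le e/4+e/8\le e/2$.

*Iteration.* Start from $x=\hat x$ and $\omega=\tau/2$, so that $F(x)\le2\tau$. Alternate a halving step with $e=2\tau$ and the update $\omega\leftarrow\min(1,2\omega)$, until $\omega=1$. When $x^*\in S$, this preserves $F(x)\le2\tau$. Then apply halving steps with $e=2\tau,\tau,\tau/2,\dots$ until the bound is at most $\varepsilon$. There are $O(\log\frac2\varepsilon)$ halving steps in all. □

### 2.3 Cells and their weights

Extend $f$ to $\mathbb R^d$ by $f(z)=\min_{y\in B}(f(y)+\|z-y\|)$. The extension is convex and 1-Lipschitz. It is never evaluated outside $B$.

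A *cell* $u$ of generation $i$ has a center $z_u$, an ellipsoid $E_u$ centered at the origin, and the *level* $H_u=4\cdot2^{-i^2}$. We require
$$\Delta\le H_u\ \text{ on }z_u+E_u,\qquad E_u\supset c_0H_uB,\tag{6}$$
where $c_0\in(0,\frac12]$ depends only on $d$.

The *root* has generation 0, center 0, ellipsoid $2B$ and *territory* $B$. A child $v$ of $u$ has territory $T_v=T_u\cap(z_v+\frac12E_v)$.

Let $w_1\ge\dots\ge w_d$ be the semi-axes of $E_u$. We define $\mu_R(u)$ by Eq. 5 with $H=H_u$, so the smallest semi-axis is omitted. By Eq. 6, $\mu_R(u)\lesssim1$.

**Lemma 5 (refinement).** *Let $u$ have level $H$, let $h$ be the next level, and put $\lambda=H/h$. Suppose that we have an anchor with tolerance $\tau\le h/44$, and a closed ball $B'$ centered at the anchor and containing $x^*$.*

*One can construct finitely many children of $u$, using $O(\lambda^d\frac H\tau\log^3\frac2\tau)$ measurements of accuracy $\asymp\tau$. All measured points lie in $B'$ and have gap at most $10\tau$. Moreover:*

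*(a) If $x^*\in T_u$, then $x^*\in T_v$ for some child $v$.*

*(b) For every $R>0$ and every ball $\mathcal B$ of radius $R$,*
$$\sum_{v:\ T_v\cap\mathcal B\ne\emptyset}\mu_R(v)\lesssim\log(2\lambda)\,\mu_R(u).\tag{7}$$

**Proof. Step 1: a convex set with small gaps.** Let $\omega=1/(32\lambda)$. Cover $T_u\cap B'$ by $O(\lambda^d)$ nonempty sets $S=T_u\cap B'\cap(y+\omega E_u)$. For each of them, apply Lemma 4 with $\varepsilon=\tau$ and probe the output $z$. Keep $S$ if this probe is finite and $\operatorname{dist}(z,S)\le\tau$.

A set containing $x^*$ is always kept. Every kept set $S$ contains a point $z'$ with gap at most $11\tau\le h/4$. Every point of $S+2\omega E_u$ can be written as
$$(1-8\omega)z'+8\omega z'',\qquad z''\in z'+\tfrac12E_u\subset z_u+E_u.$$
Its gap is therefore at most $h/4+8\omega H=h/2$.

Let $P$ be the convex hull of the kept sets. If $P$ is empty, $u$ has no children. Otherwise $\Delta\le h$ on the convex body
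$$P^+=P+2\omega E_u+\tfrac h2B.$$
By Eq. 6, $P^+\subset z_u+O(1)E_u$.

**Step 2: the children.** Every convex body in $\mathbb R^d$ has an $O(d)$-self-concordant barrier [11, Theorem 2.5.1]. Let $\psi$ be one for $P^+$. It is $C^3$ in the interior, with positive definite Hessian. For interior points $z$, put $E(z)=\{y:y^\top\nabla^2\psi(z)y\le1\}$. We use the following standard properties [12, Sections 4.1–4.2], in which $C_0\ge1$ depends only on $d$:

- (P1) $z+E(z)\subset P^+$.
- (P2) If $z+y$ and $z-y$ belong to $P^+$, then $y\in C_0E(z)$.
- (P3) If $z'\in z+tE(z)$ with $0\le t<1$, then $(1-t)E(z)\subset E(z')\subset(1-t)^{-1}E(z)$.
- (P4) $|\langle\nabla\psi(z),y\rangle|\le C_0$ for all $y\in E(z)$.

Choose a maximal family of points $z_v\in P$ such that the sets $z_v+\frac1{10}E(z_v)$ are disjoint, and put $E_v=E(z_v)$. By (P2),
$$C_0E_v\supset2\omega E_u,\qquad C_0E_v\supset\tfrac h2B.\tag{8}$$
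So the family is finite. With (P1), this gives Eq. 6 for $c_0=1/(2C_0)$.

For $z\in P$, maximality shows that $z+\frac1{10}E(z)$ meets some $z_v+\frac1{10}E_v$. By (P3), $E(z)\subset(10/9)^2E_v$. Hence $z\in z_v+\frac12E_v$, which proves (a).

The sets $z_v+\frac34E_v$ have bounded overlap. Indeed, if such a set contains $z$, then $\frac14E(z)\subset E_v\subset4E(z)$. The corresponding disjoint sets $z_v+\frac1{10}E_v$ lie in $z+4E(z)$, and each has volume at least $40^{-d}\operatorname{vol}E(z)$.

**Step 3: weights are bounded by a volume.** By Eq. 8 and $E_v\subset O(1)E_u$, the smallest semi-axes of the children fall into $O(\log2\lambda)$ intervals $[\zeta,2\zeta)$. Fix one interval, and consider only the corresponding children whose territory meets $\mathcal B$. Put
$$e=\min(\zeta,R)+Rh/\zeta.$$

For each such child $v$, choose $y_v\in T_v\cap\mathcal B$ and let $\Omega_v=y_v+(\frac14E_v\cap RB)$. This set lies in $z_v+\frac34E_v$, and in the ball of radius $2R$ concentric with $\mathcal B$. If $w_i'$ are the semi-axes of $E_v$, then $\operatorname{vol}\Omega_v\gtrsim\prod_{i=1}^d\min(w'_i,R)$.

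Consider the map
$$\Phi(z)=z+Rh\nabla\psi(z).$$
It is injective because $\psi$ is convex. By (P3), its Jacobian on $\Omega_v$ is $\gtrsim\prod_{i=1}^d(1+Rh/w_i'^2)$. Since $w_i'\ge c_0h$,
$$\int_{\Omega_v}\det\nabla\Phi\ \gtrsim\ \prod_{i=1}^d\Big(\min(w_i',R)+\frac{Rh}{w_i'}\Big)\ \gtrsim\ eR^k\mu_R(v).$$
Let $\Omega=\bigcup_v\Omega_v$. Bounded overlap and the change of variables formula give
$$eR^k\sum_v\mu_R(v)\lesssim\operatorname{vol}\Phi(\Omega).\tag{9}$$

**Step 4: bounding this volume.** Use the axes of $E_u$ as coordinates, and let $w_i$ be its semi-axes. The extent of $\Omega$ along axis $i$ is $\lesssim\min(w_i,R)$. By Eq. 8, (P3) and (P4), we have $|\partial_i\psi|\lesssim\min(\lambda/w_i,1/\zeta)$ on $\Omega$. So $\Phi(\Omega)$ lies in a box with sides $\asymp b_i$, where
$$b_i=\min(w_i,R)+\min(RH/w_i,e),\qquad\prod_{i<d}b_i\le R^k\mu_R(u).$$

If $\min(w_d,R)\le e$, then $b_d\le2e$. Hence $\operatorname{vol}\Phi(\Omega)\lesssim eR^k\mu_R(u)$.

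Otherwise $b_i\ge b_d/2$ for every $i$, so the box has surface area $\lesssim R^k\mu_R(u)$. Also $R>e$, which forces $\zeta\le e$. By (P2) and (P3), every point of $\Omega$ is within $O(\zeta)$ of $\partial P^+$. Thus $\Phi(\Omega)$ is within $O(e)$ of $\partial P^+$.

The signed distance to $\partial P^+$ is convex, and its gradient has norm 1 almost everywhere. Surface area is monotone on convex sets. So almost every level set of this distance has, inside the box, an area at most that of the box. The coarea formula again gives $\operatorname{vol}\Phi(\Omega)\lesssim eR^k\mu_R(u)$.

Combining this with Eq. 9 and summing over $\zeta$ proves (b). □

### 2.4 The schedule and its convergence rate

Let $\kappa=\kappa_d$ and $\gamma=(\kappa+2p)/3=2pa_d$, so that $\kappa\le\gamma\le p$. At stage $m\ge0$ we use
$$R_m=2^{-m},\qquad\rho_m=R_m^\kappa,\qquad\tau_m=\tfrac1{44}\max\{4\cdot2^{-i^2}:4\cdot2^{-i^2}<R_m^\gamma\},\qquad\varepsilon_m=\min(\tau_m,2cR_m^p).$$
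For a large constant $A$, we call a cell $u$ *due at stage $m$* if
$$R_m^\gamma\le H_u\le A\,\mu_{R_m}(u)\,\rho_m.\tag{10}$$

Every cell is due at some stage. If $H_u\ge1$, take $m=0$ and $A\ge4$. Otherwise, take $R$ from Lemma 2(a) and choose $R_m\in(R/2,R]$.

Let $m(u)$ be the first stage at which $u$ is due. It depends only on the level and the ellipsoid of $u$, and it may precede the construction of $u$. Since weights are bounded, there is a constant $A'\ge1$ such that
$$H_u\le A'\rho_{m(u)}.\tag{11}$$

> **Algorithm 1.** Scheduled refinement with resampling.
>
> Parameters: $d,p,c,\delta$.
>
> Create the root. Compute $\hat x_0$ by Lemma 4, with anchor 0, $S=B$, $\tau=1$, $H=2$ and $\varepsilon=\varepsilon_0$.
>
> For $m=0,1,2,\dots$:
>
> 1. Let $B_m=\hat x_m+R_mB$. Use $\hat x_m$ as the anchor, with tolerance $\tau_m$.
> 2. While some unrefined cell $u$ has $m(u)\le m$ and a territory meeting $B_0\cap\dots\cap B_m$, refine it by Lemma 5 with $B'=B_m$.
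> 3. Let $S_m$ be the intersection of $B_m$ with the convex hull of the territories of all constructed cells of level at most $A'\rho_m$.
> 4. Compute $\hat x_{m+1}$ by Lemma 4, with $S=S_m$, $H=A'\rho_m$ and $\varepsilon=\varepsilon_{m+1}$.
>
> The recommendation $\tilde x_n$ at time $n$ is the current anchor.

**Theorem 1.** *There is a constant $C=C(d,p,c,\delta)$ with the following property. For every $f\in\mathcal F$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $n\ge3$,*
$$\Delta(x_n)\le\Lambda_n\,n^{-a_d},\qquad\|x_n-x^*\|\le\Lambda_n\,n^{-1/(2p)},\qquad\Delta(\tilde x_n)\le\Lambda_n\,n^{-1/2},$$
*where $\Lambda_n=\exp(C\sqrt{\log n}\,\log\log n)=n^{o(1)}$.*

**Remarks.** (i) The proof uses only convexity, the Lipschitz bound and Eq. 2.

(ii) The second inequality gives, on all of $\mathcal F$, the uniform slope in distance discussed in [1].

(iii) A cell may become due long before its ancestors are refined, so postponed work can accumulate. Step 3 below shows that this work is affordable.

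**Proof of the theorem.** At stage $m$, we write $L$ for any factor $\exp(O(\sqrt{m+1}\log(m+2)))$. Its value may change from line to line.

Cells with $m(u)\le m$ have level at least $R_m^\gamma$, hence generation $O(\sqrt{m+1})$. Therefore instruction 2 terminates, all its ratios $\lambda$ are at most $L$, and $R_m^\gamma/L\le\tau_m\le R_m^\gamma$. The condition $\tau_m\le h/44$ of Lemma 5 holds by the definition of $\tau_m$.

**Step 1: correctness.** We show by induction that $\Delta(\hat x_m)\le\varepsilon_m$. This holds for $m=0$. If it holds for $m$, then $\hat x_m$ is a valid anchor, and $x^*\in B_m$ by Eq. 2.

By Lemma 5(a), after instruction 2 some unrefined cell $u$ has $x^*\in T_u$. Its territory meets $B_0\cap\dots\cap B_m$, so $m(u)>m$. Eq. 11 gives $H_u\le A'\rho_m$, hence $x^*\in S_m$. By convexity, $\Delta\le A'\rho_m$ on $S_m$. Lemma 4 completes the induction.

Consequently, every point evaluated at stage $m$ has gap at most $10R_m^\gamma$ and is within $2R_m$ of $x^*$.

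**Step 2: cells that become due at stage $m$.** Territories are nested, so Eq. 7 can be iterated and summed over generations. For every cell $u$ and every ball $\mathcal B$ of radius $R$, this gives
$$\sum_v\mu_R(v)\le L\,\mu_R(u).\tag{12}$$
Here $v$ ranges over $u$ and its descendants, restricted to those with $m(v)\le m$ and $T_v\cap\mathcal B\ne\emptyset$.

Let $\mathcal U$ be the set of cells constructed by the end of stage $m$ with $m(u)=m$ and $T_u\cap B_m\ne\emptyset$. Eq. 10, together with Eq. 12 at the root, gives
$$\sum_{u\in\mathcal U}H_u\le A\rho_m\sum_{u\in\mathcal U}\mu_{R_m}(u)\le L\rho_m.\tag{13}$$

**Step 3: postponed cells.** Every cell $v$ refined at stage $m$ belongs to $\mathcal U$ or has an ancestor in $\mathcal U$. Otherwise $v$ and all its ancestors would be due before stage $m$. Their territories meet $B_0\cap\dots\cap B_{m-1}$, so they would all have been refined by the end of stage $m-1$.

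Fix $u\in\mathcal U$ and $m'<m$. Consider the descendants $v$ of $u$ that are refined at stage $m$ and have $m(v)=m'$. If there are any, then $H_u\ge R_{m'}^\gamma$. But $u$ is not due at stage $m'$, so
$$A\,\mu_{R_{m'}}(u)\,\rho_{m'}<H_u.$$
Applying Eq. 12 with the ball $B_{m'}$, we obtain
$$\sum_vH_v\le A\rho_{m'}\sum_v\mu_{R_{m'}}(v)\le LA\rho_{m'}\mu_{R_{m'}}(u)\le LH_u.$$
Sum over $m'$ and $u$, and use Eq. 13. The levels of all cells refined at stage $m$ add up to at most $L\rho_m$.

**Step 4: counting evaluations.** By Lemmas 3–5, stage $m$ uses at most $L\rho_m/\tau_m$ measurements of accuracy $\asymp\tau_m$, and at most $L$ measurements of accuracy $\varepsilon_{m+1}/16$. The indices of these measurements are at most $e^{O(m+1)}$. The number of evaluations is thus at most
$$L\big(\rho_m\tau_m^{-3}+\varepsilon_{m+1}^{-2}\big)\le L\big(R_m^{\kappa-3\gamma}+R_m^{-2p}\big)\le LR_m^{-2p}.$$
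The initialization uses $O(1)$ evaluations.

If evaluation $n$ occurs at stage $m$, it follows that $n\le LR_m^{-2p}$. Either $R_m\le n^{-1/(2p)}$, or $m=O(\log n)$. In both cases,
$$R_m\le n^{-1/(2p)}\exp\big(O(\sqrt{\log n}\,\log\log n)\big).$$
The three inequalities now follow from Step 1, since $\gamma=2pa_d$. □

## 3 Lower bound: no algorithm has a better uniform slope

**Theorem 2.** *For every algorithm, there is $f\in\mathcal F$ such that, $P_f$-almost surely,*
$$\limsup_{n\to\infty}\frac{\log\Delta(x_n)}{\log n}\ge-a_d.$$

**Remark.** The function does not depend on a time horizon. Allowing finitely many bad points, or constants that depend on $f$, therefore does not improve the slope.

**Proof of the theorem.** Fix $a>a_d$, and put $\kappa=2p(3a-1)$ and $\gamma=2pa$. We take $a$ close enough to $a_d$ for Lemma 2(b) to apply. Let $\theta$ and $y_1,\dots,y_k$ be given by that lemma.

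**Step 1: reduction to a density statement.** Let $\mathcal G_0$ consist of the functions in $\mathcal F$ with Lipschitz constant less than 1 and an interior minimizer. It contains $\|x\|^p/(2p)$. Its closure $\mathcal G$ in the sup norm is a complete metric space contained in $\mathcal F$.

Given $n_0$, call a run *successful* if $\Delta(x_n)\le n^{-a}$ for all $n\ge n_0$. For $q>0$, let
$$\mathcal O(a,n_0,q)=\{f\in\mathcal G:P_f(\text{success})<q\}.$$

This set is open. Indeed, if it contains $f$, then for some $N$ and some $e>0$,
$$P_f\big(\Delta(x_n)\le n^{-a}+e\text{ for }n_0\le n\le N\big)<q.$$
Changing $f$ by at most $e'$ changes gaps by at most $2e'$. By Pinsker's inequality, it changes the law of the first $N$ steps by at most $e'\sqrt N/2$ in total variation.

We prove below that $\mathcal O(a,n_0,q)$ is dense. Baire's theorem then gives a function in all these sets, for all $n_0$ and along sequences $q\downarrow0$ and $a\downarrow a_d$. Such a function satisfies the theorem.

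Fix $F_0\in\mathcal G_0$, and move the origin of coordinates to its minimizer. Let $\eta>0$ be so small that $F(x)=F_0(x)+\eta\|x\|$ has Lipschitz constant less than 1. We shall find an element of $\mathcal O(a,n_0,q)$ within $2\eta$ of $F_0$. The construction has a parameter $h\to0$. Implicit constants may depend on $a,n_0,q,F_0$ and $\eta$.

**Step 2: a wall with many caps.** Put $w_i=h^{1-y_i}$ and $M_i=\lfloor h^{-y_i}\rfloor$. Let $\mu_R$ be the weight in Eq. 5 for these widths and $H=h$. For $j\in J=\prod_{i=1}^k\{1,\dots,M_i\}$, define
$$\ell_j(x)=h\sum_{i=1}^k\Big(2j_i\frac{x^{(i)}}{w_i}-j_i^2\Big)-x^{(d)},\qquad z^j=(j_1w_1,\dots,j_kw_k,h\|j\|^2),$$
where $x^{(i)}$ is the $i$-th coordinate. For $d=1$, $J$ has a single element. Let $U=\max_j\ell_j$.

Each $\ell_j$ is $2\sqrt d$-Lipschitz, and $U(z^j)=\ell_j(z^j)=0$. Since $y_i<\frac12$, the points $z^j$ tend to 0 uniformly in $j$.

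Let $Y_j=\{x:U(x)-\ell_j(x)<h\}$, and take $x\in Y_j$. Comparison with the neighbors of $j$ shows that $x^{(i)}/w_i<j_i+1$ if $j_i<M_i$, and that $x^{(i)}/w_i>j_i-1$ if $j_i>1$. Hence a point belongs to at most $2^k$ of the sets $Y_j$.

For $s\in[h/2,h]$, write $b=\ell_j+s$ and $V_{j,s}=\max(U_+,b/2)$. This adds a small extra wall to $U_+$. Wherever $V_{j,s}\ne U_+$, we have $2U_+<b\le U+s$. This implies $b\le2h$ and $U-\ell_j<h$. Thus
$$0\le V_{j,s}-U_+\le b\;\mathbf 1\{0<b\le2h\}\,\mathbf 1_{Y_j}.\tag{14}$$

**Step 3: an optimum that is revealed slowly.** Partition $\mathbb R^d$ into nested half-open dyadic cubes, of side $2^{-l}/\sqrt d$ at depth $l$. Let $z_l^j$ be the center of the cube of depth $l$ containing $z^j$, so that $\|z_l^j-z^j\|\le2^{-l-1}$. Define
$$\varphi(x)=\big(\sqrt{1+\|x\|^2}-\sqrt2\big)_+,\qquad\Gamma_j(x)=A_0\sum_{l\ge l_0}2^{-lp}\varphi\big(2^l(x-z_l^j)\big).$$
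The function $\varphi$ is convex, 1-Lipschitz, and zero exactly on the unit ball. So $\Gamma_j$ is convex and nonnegative, and vanishes only at $z^j$. Only the terms with $2^{-l}<2\|x-z^j\|$ contribute, which gives $\Gamma_j(x)\lesssim\|x-z^j\|^p$.

Put $r=2^{-l_0}$. We claim that, for $A_0=A_0(p,c)$ large enough and $h$ small, $\Gamma_j$ satisfies Eq. 1 on $\{\|x\|\le r\}$.

At a point at distance $t\in(0,2r]$ from $z^j$, consider the term with $4\le2^lt<8$. Its Hessian is at least $c_pA_0t^{p-2}$ times the identity, where $c_p>0$ depends only on $p$. Now take a segment of length $T$ in the ball. In its middle half, a set of length at least $T/4$ lies at distance at least $T/8$ from $z^j$. The restriction $\chi$ of $\Gamma_j$ to the segment therefore satisfies
$$\frac{\chi(0)+\chi(T)}2-\chi(T/2)=\frac12\int_0^T\min(t,T-t)\,d\chi'(t)\ge\frac{T^2}{32}\,c_pA_0\Big(\frac T8\Big)^{p-2}.$$
This proves the claim. Having fixed $A_0$, choose $l_0\ge0$ so large that $\Gamma_j$ is $\frac\eta4$-Lipschitz and $\{\|x\|\le r\}$ lies in the interior of the domain.

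If $z^j$ and $z^{j'}$ share a cube of depth $l$, then the terms of index at most $l$ agree. The later centers are within $2^{-l}$ of each other. Hence
$$\|\Gamma_j-\Gamma_{j'}\|_\infty\le A_0\sum_{l'>l}2^{-l'(p-1)}2^{-l}\lesssim2^{-lp}.\tag{15}$$

**Step 4: the hard functions.** Define the $\frac\eta2$-Lipschitz convex functions
$$g_j=\Gamma_j+\frac\eta{8\sqrt d}U_+,\qquad g_{j,s}=\Gamma_j+\frac\eta{8\sqrt d}V_{j,s}.$$
Both walls vanish at $z^j+(0,\dots,0,h)$. So $\min g_{j,s}=O(h^p)$, and the minimizer $x^*$ of $g_{j,s}$ is within $O(h)$ of $z^j$.

We have $b(x^*)\ge0$. Otherwise $g_{j,s}=g_j$ near $x^*$, so $x^*$ would minimize $g_j$. It would then equal $z^j$, where $b=s>0$.

Now put
$$f_{j,s}=\max\big(F,\ F_0(0)+\eta r/8+g_{j,s}\big),$$
and define $f_j$ in the same way from $g_j$. For small $h$, we have $g_{j,s}(0)\le\eta r/8$. If the second term of the maximum is the larger one at $z$, then $\eta\|z\|\le\eta r/4+\eta\|z\|/2$. Hence
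$$\|z\|\le r/2,\qquad f_{j,s}(z)\le F_0(0)+\eta r/2.\tag{16}$$
In particular, $\|f_{j,s}-F_0\|_\infty\le2\eta$.

We check Eq. 1 for $f_{j,s}$ at a midpoint $z=(x+y)/2$. If $f_{j,s}(z)=F(z)$, it follows from Eq. 1 for $F$. Otherwise Eq. 16 holds, and there are two cases:

- If $\|x-y\|\le r$, both endpoints have norm at most $r$, and Step 3 applies.
- If $\|x-y\|>r$, then $\frac12(F(x)+F(y))\ge F_0(0)+c\|x-y\|^p+\eta r/2$, which suffices by Eq. 16.

For small $h$, the second term of the maximum is active at $x^*$, because $x^*\to0$. So $x^*$ also minimizes $f_{j,s}$, and $f_{j,s}\in\mathcal G_0$. Its gap satisfies
$$\Delta(x)\ge\frac{\eta}{16\sqrt d}\,b(x)-O(h^p).\tag{17}$$

**Step 5: what success implies.** Let $N$ be the smallest positive integer with $N^{-a}\le2c\big(qh/(32\sqrt d)\big)^p$. For small $h$, we have $N\ge n_0$ and $N^{-a}\asymp h^p$.

Consider a successful run on $f_{j,s}$. By Eq. 17, $b(x_n)\le C_1n^{-a}$ for $n_0\le n\le N$, with $C_1$ independent of $h$. Since $b$ is uniformly bounded on the domain, we can enlarge $C_1$ to cover $n<n_0$ as well. By Eq. 2, $\|x_N-x^*\|\le qh/(32\sqrt d)$, so $b(x_N)\ge-qh/16$.

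For small $h$, success therefore implies the event
$$\mathcal E_{j,s}=\big\{b(x_n)\le C_1n^{-a}\text{ for all }n\le N,\ \text{ and }|b(x_N)|\le qh/16\big\}.$$
Draw $j$ uniformly in $J$ and $s$ uniformly in $[h/2,h]$, and write $\operatorname{Av}$ for the average over both. For a fixed trajectory and a fixed $j$, the last condition confines $s$ to an interval of length $qh/8$. Since $f_j$ does not depend on $s$,
$$\operatorname{Av}P_{f_j}(\mathcal E_{j,s})\le q/4.\tag{18}$$

**Step 6: information about the extra wall.** Consider the oracle whose mean at time $n$ is $f_{j,s}(x_n)$ if $b(x_n)\le C_1n^{-a}$, and $f_j(x_n)$ otherwise. It gives $\mathcal E_{j,s}$ the same probability as $P_{f_{j,s}}$ does.

Over $N$ steps, the Kullback–Leibler divergence of $P_{f_j}$ from the law under this oracle is $I_{j,s}/2$, where
$$I_{j,s}=\mathbb E_{f_j}\sum_{n\le N}(f_{j,s}-f_j)^2(x_n)\,\mathbf 1\{b(x_n)\le C_1n^{-a}\}.$$
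Let $I=\operatorname{Av}I_{j,s}$. Eq. 18 and the inequalities of Pinsker and Jensen give
$$\operatorname{Av}P_{f_{j,s}}(\text{success})\le q/4+\tfrac12\sqrt I.\tag{19}$$
We have $|f_{j,s}-f_j|\le V_{j,s}-U_+$. Using Eq. 14 and integrating over $s$, we get
$$I\lesssim\frac1h\sum_{n\le N}\min(n^{-a},h)^3\operatorname{Av}P_{f_j}(x_n\in Y_j).\tag{20}$$

**Step 7: the right cap is rarely visited.** Put $R(n)=n^{-1/(2p)}$, and choose $l$ with $2^{-l}\le R(n)<2^{1-l}$. Group the indices $j$ according to the cube of depth $l$ containing $z^j$.

For $i\le k$, coordinate $i$ of $z^j$ takes $M_i$ values in an interval of length $M_iw_i$. The last coordinate is a $2\sqrt d$-Lipschitz function of the others. So the number of groups is
$$\lesssim\prod_{i=1}^k\min\Big(M_i,\,1+\frac{M_iw_i}{R(n)}\Big)\lesssim|J|\,\mu_{R(n)}.\tag{21}$$

Choose a representative $j'$ in each group. For $j$ in that group, Eq. 15 gives $\|f_j-f_{j'}\|_\infty\le C_2n^{-1/2}$. Let $Z$ be the likelihood ratio of $P_{f_j}$ to $P_{f_{j'}}$ over $n$ steps. Successive conditioning on the Gaussian observations yields
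$$\mathbb E_{f_j}Z^t\le\exp\big(C_2^2(t+t^2)/2\big)\qquad(t>0).$$
Markov's inequality with $t=2d/\theta$ gives $P_{f_j}(Z>h^{-\theta/2})\lesssim h^d$. Hence
$$P_{f_j}(x_n\in Y_j)\le h^{-\theta/2}P_{f_{j'}}(x_n\in Y_j)+O(h^d).$$
Within a group, the probabilities on the right add up to at most $2^k$, by Step 2. Using Eq. 21 and $\mu_R\ge h^d$, we conclude that
$$\operatorname{Av}P_{f_j}(x_n\in Y_j)\lesssim h^{-\theta/2}\mu_{R(n)}.\tag{22}$$

**Step 8: summation.** Let $n_1=h^{-1/a}$, so that $R(n_1)=h^{1/\gamma}$. Note that $n^{-3a}=R(n)^\kappa/n$. For $n\ge n_1$, Lemma 2(b) gives
$$\mu_{R(n)}\,n^{-3a}\lesssim h^{1+\theta}/n.$$
For $n<n_1$, the monotonicity of the weight gives
$$\mu_{R(n)}\,h^3\le\mu_{R(n_1)}\,n_1^{-3a}\lesssim h^{1+\theta}/n_1.$$
By Eqs. 20 and 22, $I\lesssim h^{\theta/2}\log(1/h)$, which tends to 0.

For small $h$, Eq. 19 therefore provides a function $f_{j,s}$ whose success probability is less than $q$. It lies within $2\eta$ of $F_0$, which proves the density statement. □

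The two theorems together identify the optimal slope, and Lemma 1 describes how it varies with the dimension.

**Corollary 1: exact slope and effect of the dimension.** *For every $\delta\in(0,1)$, the best uniform slope that can be guaranteed on $\mathcal F$ with probability at least $1-\delta$ is $-a_d$. We have $a_1=\frac12$ and $a_2=\frac25+\frac1{10p}$. The sequence $(a_d)$ is strictly decreasing, and*
$$a_d=\frac13+\frac1{6p}+\Theta(2^{-d}),$$
*where the constants depend only on $p$.*

**Proof.** The first assertion combines Theorems 1 and 2. The values of $a_1$ and $a_2$ follow from those of $\kappa_1$ and $\kappa_2$. For $\kappa\in[1,2]$, adding a dimension adds a positive term to $D(\kappa)$. So the zero of $Q$ strictly decreases.

The definition of $D$ gives $D(1)\le D(\kappa)\le D(1)+\kappa-1$, and $D(1)=1-2^{-k}$. Eq. 4 can be written as $1-D(\kappa_d)=3(\kappa_d-1)/(2p-3+\kappa_d)$. Therefore
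$$2^{-k}-(\kappa_d-1)\le\frac{3(\kappa_d-1)}{2p-3+\kappa_d}\le2^{-k}.$$
Since $1<\kappa_d\le p$, this gives $\kappa_d-1=\Theta(2^{-d})$. □

## 4 Conclusion

We have determined the optimal uniform log-log slope in fitness for Lipschitz uniformly convex functions under additive Gaussian noise, for every dimension and every order $p\ge2$.

**Uniform and non-uniform rates.** On this class, one algorithm achieves slope $-1/(2p)$ for the distance of all its evaluated points, and slope $-1/2$ for the fitness of its recommendations. No algorithm can guarantee slope $-1/2$ for the fitness of all its evaluated points when $d\ge2$. This applies in particular to evolution strategies, whatever their resampling and step-size rules. A uniform slope measured on $\|x\|^p$ is thus not a reliable guide to the worst case over $\mathcal F$.

**Role of the dimension.** Each added dimension gives the wall one more curvature, with which it can delay the identification of the relevant cap. The exponent therefore changes in every dimension, and it is already irrational for $p=2$ and $d=3$.

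**Further work.** Our bounds leave subpolynomial factors undetermined. Algorithm 1 needs $p$ and $c$, and its constants are at least exponential in $d$, so an adaptive and efficient version would be useful. The optimal slope under additional smoothness assumptions is not settled here. Nor is the uniform slope of classical evolution strategies on $\mathcal F$.
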